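\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{Integrals of Motion and an Accuracy Barrier\\
       for Higher-Order Discrete Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The discrete Noether theorem of Torres applies to Lagrangians
$L(k,x(k),\ldots,x(k+M))$. We determine how well such Lagrangians can
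reproduce, on a uniform grid, a smooth regular variational problem of order
$m$ in $\R^n$. For every such problem to have a consistent discretization
with all its time-preserving Noether point symmetries, it is necessary and
sufficient that $M\ge 2m-1$ when $m=1$ or $n=1$, and that $M\ge 2m$ otherwise.
In this range the discretization can be made exact. Below it, the best order
of consistency that can be guaranteed is precisely $2(M-m+1)$ for
$m\le M\le 2m-2$, and $2m+2$ for $M=2m-1$. The barriers come from explicit
quadratic problems, and apply to every consistent $C^2$ discrete Lagrangian.
\end{abstract}

\noindent \textbf{Keywords:} higher-order discrete calculus of variations,
discrete Noether theorem, difference gauge terms, exact discrete Lagrangians,
symmetric difference schemes, order barriers.

\section{Introduction}

Symmetries of a discrete Lagrangian give integrals of motion of its extremals
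\cite{Logan,MW}. Torres \cite{Torres} extended this principle to discrete time
optimal control and to invariance up to a difference gauge term. His last
corollary concerns Lagrangians that depend on $m+1$ consecutive values of the
state, which he presents as the analogs of continuous Lagrangians with
derivatives up to order $m$. The same Lagrangians are used to construct
integrators for higher-order mechanics \cite{BLM,CMZ}. The corollary produces
an integral of motion once a symmetry of the discrete problem is given. We ask
how far the analogy goes. Can the discrete Lagrangian be chosen so that it has
the symmetries of a given continuous problem, and how closely can it follow
the continuous extremals?

For $m=1$ nothing is lost: the action along short extremals, known as the
exact discrete Lagrangian, keeps both the extremals and the momentum integrals
\cite{MW,PC}. For $m\ge2$ an exact discrete Lagrangian is available if the
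derivatives up to order $m-1$ are added to the state \cite{CFM,FMS}. For
Lagrangians that depend on values of the state alone, there are
symmetry-preserving constructions by Lie's method and by moving frames
\cite{DKW,BJV}, and there is a test of whether a given recurrence is
variational \cite{Gubbiotti}. The nearest lower bound that we know is due to
Feng, Han, Michelle and Sim \cite{FHMS}. It concerns compact symmetric schemes
for second-order elliptic equations, which reach every order of consistency in
one dimension, but in general only order four in two or more dimensions. We
have found no corresponding result for variational problems of higher order.

We answer both questions for smooth regular Lagrangians of order $m$ in
$\R^n$, uniform grids, and point symmetries that do not transform time. For
discrete Lagrangians on $M+1$ points, $M\ge m$, put
\begin{equation}
\label{eq:p}
p(m,n,M)=
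\begin{cases}
2(M-m+1) & \text{if } m\le M\le 2m-2,\\
2m+2 & \text{if } M=2m-1,\ m\ge2,\ n\ge 2,\\
\infty & \text{otherwise.}
\end{cases}
\end{equation}
Every problem has a discretization whose order of consistency is $p$
(Theorems~\ref{th:exact} and \ref{th:finite}). When $p=\infty$ it is exact,
and Torres's corollary returns the continuous integrals of motion. When
$p<\infty$ there is a quadratic problem for which no consistent discrete
Lagrangian has a higher order of consistency, or keeps all the symmetries
(Theorem~\ref{th:barrier} and Corollary~\ref{cor:order}). Thus $m+1$ points
are not enough for any $m\ge2$, and with them order two is the best that can
be guaranteed.

The thresholds have a simple origin. A symmetric linear recurrence of
half-bandwidth $M$ carries a conserved alternating form, and this form
vanishes on the solutions that are zero at $M$ consecutive nodes. If the
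recurrence is to be satisfied by the $2mn$-dimensional space of extremals of a
quadratic problem, then a moving subspace of dimension $n(2m-M)$ has to be
isotropic. This is automatic when the dimension is at most one, and it also
holds when $m=1$. We show that it can fail in all the other cases, and we find
the power of the step at which it fails.

\section{Discrete Analogs of Higher-Order Problems}

Let $I$ be an open interval, and let $\cL(t,x,\dot x,\ldots,x^{(m)})$ be a
$C^\infty$ function on $I\times(\R^n)^{m+1}$. We always assume that $\cL$ is
\emph{regular}, that is, its Hessian in $x^{(m)}$ is invertible. The
\emph{extremals} are the solutions of the Euler--Poisson equation
\[
\cE[y]=\sum_{j=0}^m\Bigl(-\frac{d}{dt}\Bigr)^j\frac{\partial\cL}{\partial x^{(j)}}=0 .
\]
The linearization of $\cE$ at a curve $y$ is the formally self-adjoint
\emph{Jacobi operator} $P[y]=\sum_{j\le 2m}P_j(t)\partial^j$, where
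$\partial=d/dt$ and $P_{2m}$ is $(-1)^m$ times the Hessian above. We put
$P_j=0$ for $j>2m$. Along an extremal, the solutions of $P[y]\xi=0$ are the
\emph{Jacobi fields}.

A \emph{point symmetry} of $\cL$ is a smooth generator $X(t,x)\in\R^n$ such
that
\[
\sum_{j=0}^m\frac{\partial\cL}{\partial x^{(j)}}\cdot\frac{d^jX}{dt^j}=\frac{d\Phi}{dt}
\]
for some smooth gauge term $\Phi(t,x,\ldots,x^{(m-1)})$. Its Noether integral
is $F=\Phi-\sum_{j<m}\pi_j\cdot d^jX/dt^j$, where $\pi_0,\ldots,\pi_{m-1}$ are
the Ostrogradsky momenta.

Let $t_k=kh$. We identify a curve $y$ with its sequence of samples $y(t_k)$. A
\emph{scheme of order $M$} is a family of $C^2$ functions
$L_h(k,x^0,\ldots,x^M)$, defined on open subsets of $(\R^n)^{M+1}$ for small
$h>0$. No regularity in $k$ or $h$ is required. We write $L_h(k)$ for
$L_h(k,x(k),\ldots,x(k+M))$. The discrete Euler--Poisson expression is
\[
E_h[x](k)=\sum_{j=0}^M\frac{\partial L_h}{\partial x^j}(k-j).
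\]
Its linearization at $x$ is a symmetric band matrix $A_h=A_h[x]$:
\[
(A_hz)(k)=\sum_{|l|\le M}A_h(k,k+l)z(k+l),\qquad A_h(k,k')^{T}=A_h(k',k).
\]

\begin{definition}
\label{def:acc}
The scheme is \emph{consistent} with $\cL$ if, for all smooth curves $y$ and
$z$, the samples of $y$ lie in the domain of $L_h$ for small $h$, and
\[
E_h[y](k)=\cE[y](t_k)+o(1),\qquad (A_h[y]z)(k)=(P[y]z)(t_k)+o(1).
\]
A consistent scheme has \emph{accuracy} $p$ if $E_h[y]=O(h^p)$ and
$A_h[y]\xi=O(h^p)$ for every extremal $y$ and every Jacobi field $\xi$ along
it. It is \emph{exact} if these two quantities vanish for small $h$. All these
conditions are understood uniformly on compact intervals.
\end{definition}

\begin{remark}
We reserve the word order for $m$ and $M$, and say accuracy for the order of
consistency. Accuracy is measured on extremals only, so corrections of Numerov
type are allowed.
\end{remark}

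\begin{definition}
$L_h$ is \emph{quasi-invariant} with respect to the generator
$X(k)=X(k,x(k),\ldots,x(k+M))$ if there is a gauge term
$\Phi_h(k)=\Phi_h(k,x(k),\ldots,x(k+M))$ such that
\begin{equation}
\label{eq:QI}
\sum_{j=0}^M\frac{\partial L_h}{\partial x^j}(k)\cdot X(k+j)=\Phi_h(k+1)-\Phi_h(k).
\end{equation}
The scheme \emph{inherits} a point symmetry $X$ of $\cL$ if, for small $h$, it
is quasi-invariant with respect to $X(t_k,x(k))$.
\end{definition}

Identity \eqref{eq:QI} is the derivative at $s=0$ of the condition in
\cite[Definition~5.2]{Torres}. It gives the following conservation law.

\begin{theorem}[Torres {\cite[Corollary 5.2]{Torres}}]
If \eqref{eq:QI} holds, then
\begin{equation}
\label{eq:Fh}
F_h(k)=\Phi_h(k)+\sum_{j=0}^{M-1}\sum_{l=0}^{j}
\frac{\partial L_h}{\partial x^l}(k+j-l)\cdot X(k+j)
\end{equation}
is constant along the solutions of $E_h[x]=0$.
\end{theorem}

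The bandwidth of $A_h$ enters our proofs through its moments
\[
\mu_j(k)=\sum_{|l|\le M}A_h(k,k+l)(lh)^j .
\]
Let $\sigma_i$ be the $i$-th elementary symmetric function of
$1,4,\ldots,M^2$. For $j>2M$ the polynomial
$v^{j-2M}\prod_{l=1}^M(v^2-l^2h^2)$ vanishes at every $v=lh$ with $|l|\le M$.
Hence
\begin{equation}
\label{eq:band}
\mu_j=\sum_{i=1}^M(-1)^{i-1}\sigma_i\,h^{2i}\mu_{j-2i},\qquad j>2M .
\end{equation}

\begin{remark}
\label{rem:moments}
Consistency, applied to polynomials $z$, gives $\mu_j(k)=j!\,P_j(t_k)+o(1)$
for every $j$. By \eqref{eq:band} with $j=2m$, no scheme of order $M<m$ is
consistent.
\end{remark}

\section{Schemes of Maximal Accuracy}

We call a scheme \emph{smooth} if
\[
L_h(k)=\Lambda(t_k,z_0,\ldots,z_M;h),\qquad z_j=h^{-j}\Delta^jx(k),
\]
where $\Delta$ is the forward difference and $\Lambda$ is $C^\infty$ on a
neighborhood of $\{h=0\}$ in $I\times(\R^n)^{M+1}\times\R$. We shrink this
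neighborhood when necessary. Statements about such a scheme therefore hold for
$(t_k,z)$ in any given compact set, once $h$ is small.

Evaluate $\Lambda$ on the difference quotients of a smooth curve $y$ at an
arbitrary point $t$, and let $\sum_i h^i\cL_i$ be its Taylor series in $h$. We
call this series the \emph{expansion} of the scheme, and regard it modulo
total derivatives. It is the modified Lagrangian of backward error analysis
(cf.\ \cite{Vermeeren}). The sequence $E_h[y]$ is the restriction to the grid
of a smooth function of $(t,h)$, namely the variational derivative of
$\int\Lambda\,dt$. Its Taylor coefficients in $h$ are therefore the
Euler--Poisson expressions of the $\cL_i$. The same holds for the
linearizations. In particular, a smooth scheme with $\cL_0=\cL$ is consistent.
It has accuracy $p$ if, in addition, the Euler--Poisson expressions of
$\cL_1,\ldots,\cL_{p-1}$ vanish on all extremals of $\cL$.

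\subsection{Exact Schemes}

\begin{theorem}
\label{th:exact}
Let $M=2m-1$ if $m=1$ or $n=1$, and let $M=2m$ otherwise. Every regular
Lagrangian has an exact smooth scheme of order $M$ that inherits all its point
symmetries. Along the samples of an extremal, the integrals of motion
\eqref{eq:Fh} satisfy $hF_h=F$.
\end{theorem}

\begin{remark}
For $m=1$ this is the classical exact discrete Lagrangian \cite{MW}. The
scheme of order $2m$ composes the exact Lagrangian of \cite{CFM,FMS} with
interpolation by extremals. Interpolation alone does not give order $2m-1$,
and a correction term is needed there.
\end{remark}

\begin{remark}
For $m\ge2$ the discrete equation also has solutions that are not samples of
extremals. We make no claim about stability, here or in
Theorem~\ref{th:finite}.
\end{remark}

\begin{proof}
An extremal $\gamma$ is determined by its $(2m-1)$-jet $\zeta$ at $t$. Fix
nodes $t+c_0h,\ldots,t+c_{2m-1}h$, with repetitions allowed. By the
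Hermite--Genocchi formula, the divided differences
$j!\,\gamma[t+c_0h,\ldots,t+c_jh]$ are averages of $\gamma^{(j)}$. They are
smooth in $(t,\zeta,h)$ and reduce to $\zeta$ at $h=0$. By the inverse
function theorem they are coordinates on the space of extremals, smoothly
through $h=0$. We apply this to $2m$ consecutive grid points and to two points
of multiplicity $m$. Let $\gamma_k$ be the extremal through
$x(k),\ldots,x(k+2m-1)$. Its coordinates are $z_0,\ldots,z_{2m-1}$, and we let
them range over a ball centered at the origin.

On the space of extremals, consider the action $S_{a,b}=\int_a^b\cL\,dt$ and
the one-forms $\Theta_t=\sum_{j<m}\pi_j(t)\cdot dx^{(j)}(t)$. The first
variation formula is $dS_{a,b}=\Theta_b-\Theta_a$. A point symmetry $X$ gives
a Jacobi field $X(t,\gamma(t))$ along each extremal, and so defines a vector
field $X$ on this space. It satisfies $XS_{a,b}=\Phi_b-\Phi_a$, where $\Phi_t$
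is the gauge term at time $t$. Writing $\mathfrak L$ for the Lie derivative,
we get
\[
\mathfrak L_X\Theta_b-d\Phi_b=\mathfrak L_X\Theta_a-d\Phi_a .
\]
The left side is a combination of the $dx^{(j)}(b)$ and the right side is a
combination of the $dx^{(j)}(a)$, with $j<m$. These differentials are
independent when $b-a\neq0$ is small. Hence
\begin{equation}
\label{eq:Lie}
\mathfrak L_X\Theta_t=d\Phi_t .
\end{equation}

\emph{The case $M=2m-1$.} Call \emph{$k$-leaves} the sets of extremals with
fixed values at $t_k,\ldots,t_{k+2m-2}$. They are parametrized by $z_{2m-1}$.
If $n=1$ they are intervals. We then let $f_k(\gamma)$ be the integral of
$\Theta_{t_k}$ along the leaf, from $z_{2m-1}=0$ to $\gamma$. If $m=1$, then
$\Theta_{t_k}$ vanishes on the leaves and we put $f_k=0$. In both cases
$\theta_k=\Theta_{t_k}-df_k$ vanishes on the leaves, so it is a combination of
$dx(t_k),\ldots,dx(t_{k+2m-2})$. Define
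\begin{equation}
\label{eq:exact1}
hL_h(k)=S_{t_k,t_{k+1}}(\gamma_k)+f_k(\gamma_k)-f_{k+1}(\gamma_k).
\end{equation}

The function $f_k$ is smooth in $(t_k,\zeta,h)$. It vanishes at $h=0$, because
there $x,\ldots,x^{(m-1)}$ are constant on the leaves. So $f_k/h$ is smooth,
and $(f_k-f_{k+1})/h$ is smooth and vanishes at $h=0$. The scheme is therefore
smooth with $\cL_0=\cL$. Moreover $h\,dL_h(k)=\theta_{k+1}-\theta_k$, both
forms being evaluated at $\gamma_k$.

The generator $X(t_i,x(i))$ moves $\gamma_k$ along the vector field $X$. The
left side of \eqref{eq:QI}, multiplied by $h$, thus equals
$\Psi_{k+1}(\gamma_k)-\Psi_k(\gamma_k)$, where $\Psi_k=\Phi_{t_k}-Xf_k$. By
\eqref{eq:Lie}, $d\Psi_k=\mathfrak L_X\theta_k$. This is again a combination
of $dx(t_k),\ldots,dx(t_{k+2m-2})$, since $X$ is a point transformation. Hence
$\Psi_k$ is constant on $k$-leaves. The extremals $\gamma_k$ and
$\gamma_{k+1}$ lie on the same $(k+1)$-leaf, so \eqref{eq:QI} holds with
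$h\Phi_h(k)=\Psi_k(\gamma_k)$. Note that
\[
h\Phi_h(k)-\theta_k(X)=\Phi_{t_k}-\Theta_{t_k}(X)=F .
\]

\emph{The case $M=2m$.} Let $q_k$ be the $(m-1)$-jet of $\gamma_k$ at $t_k$,
and let $\eta_k$ be the extremal with jets $q_k$ at $t_k$ and $q_{k+1}$ at
$t_{k+1}$. Define
\[
hL_h(k)=S_{t_k,t_{k+1}}(\eta_k).
\]
The difference $g=\gamma_{k+1}-\gamma_k$ depends smoothly on
$(t_k,z_0,\ldots,z_{2m},h)$. It vanishes identically at $h=0$, and it vanishes
at $t_{k+1},\ldots,t_{k+2m-1}$. So $g(t)$ is $h\prod_{i=1}^{2m-1}(t-t_{k+i})$
times a smooth function, and $g^{(j)}(t_{k+1})$ is $h^{2m-j}$ times a smooth
function for $j<m$. The confluent divided differences of order $\nu\le 2m-1$
of the data $(q_k,q_{k+1})$ differ from those of $\gamma_k$ by constant
combinations of the $h^{j-\nu}g^{(j)}(t_{k+1})$. These are smooth and vanish
at $h=0$. Hence the scheme is smooth with $\cL_0=\cL$.

The generator $X(t_i,x(i))$ moves $\gamma_k$ along $X$. It therefore moves
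$q_k$ by the prolongation of $X$, and $\eta_k$ along $X$. This gives
\eqref{eq:QI} with $h\Phi_h(k)=\Phi(t_k,q_k)$. At the samples of an extremal
$\gamma$, all the $\gamma_k$ and $\eta_k$ equal $\gamma$. There
$h\,dL_h(k)=\theta_{k+1}-\theta_k$, where $\theta_k=\pi(t_k)\cdot dq_k$ and
$\pi$ denotes the momenta of $\gamma$. Again $h\Phi_h(k)-\theta_k(X)=F$.

\emph{Conclusion.} In both cases, at the samples of an extremal,
\[
h\sum_{i=k}^{K}dL_h(i)=\theta_{K+1}-\theta_k ,
\]
where $\theta_k$ involves only $dx(k),\ldots,dx(k+M-1)$. Take $K\ge k+M$. The
coefficient of $dx(k+M)$ gives $E_h[\gamma](k+M)=0$. Differentiating along a
family of extremals gives $A_h[\gamma]\xi=0$. The coefficients of
$dx(k),\ldots,dx(k+M-1)$ show that the double sum in \eqref{eq:Fh} equals
$-\theta_k(X)/h$. Hence $hF_h=F$.
\end{proof}

\subsection{Schemes of Finite Accuracy}

\begin{theorem}
\label{th:finite}
If $p=p(m,n,M)$ is finite, then every regular Lagrangian has a smooth scheme
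of order $M$ and accuracy $p$.
\end{theorem}

\begin{proof}
Here $m\ge2$. Give the components of $x^{(m+i)}$ the weight $i$, for $i\ge1$.
We say that a function has \emph{weight at most $s$} if it is a polynomial of
weighted degree at most $s$ in these variables, with coefficients smooth in
$t,x,\ldots,x^{(m)}$. A total derivative raises the weight by at most one.

Modulo total derivatives, a function of weight at most $2s$, $s\ge1$, can be
reduced to order at most $m+s$ without raising that bound. Indeed, if a
monomial contains $x^{(m+i)}$ with $i>s$, its other factors have total weight
at most $2s-i\le i-2$. An integration by parts then lowers its order.

Let $\tau=t_k+Mh/2$, and let $w_0,\ldots,w_M$ be the derivatives at $\tau$ of
the polynomial interpolating $x(k),\ldots,x(k+M)$. The nodes are symmetric
about $\tau$, so on a smooth curve $y$
\[
w_j\sim y^{(j)}(\tau)+\sum_{i\ge1}c_{ji}h^{2i}y^{(j+2i)}(\tau)
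\]
with constants $c_{ji}$. Expanding about $\tau$ instead of $t_k$ changes the
expansion only by total derivatives. Thus, if $G$ has order at most $M$ and
weight at most $s$, the expansion of $G(\tau,w)$ is
$G+\sum_{i\ge1}h^{2i}G^{[i]}$, with $G^{[i]}$ of weight at most $s+2i$.

We take $L_h=\sum_{s=0}^{M-m}h^{2s}G_s(\tau,w)$ with $G_0=\cL$, and choose the
$G_s$ in turn, each of weight at most $2s$. The contribution of
$G_0,\ldots,G_{s-1}$ to the coefficient of $h^{2s}$ has weight at most $2s$.
We reduce it to order at most $m+s\le M$ and let $G_s$ be its negative. The
resulting expansion is $\cL+O(h^{2(M-m+1)})$. This proves the theorem for
$M\le 2m-2$.

Let $M=2m-1$. The expansion is now $\cL+h^{2m}\cR+O(h^{2m+2})$, where $\cR$
can be taken of order and weight at most $2m$. Let $\sum R_j\partial^j$ be the
Jacobi operator of $\cR$ along an arbitrary curve. The moments of $A_h$ along
this curve are $j!\,(P_j+h^{2m}R_j)+O(h^{2m+2})$. The coefficient of $h^{2m}$
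in \eqref{eq:band}, for $j=4m$ and $j=4m-1$, gives
\[
R_{4m}=\kappa P_{2m},\qquad R_{4m-1}=2\kappa P_{2m-1},\qquad
\kappa=(-1)^{m-1}\sigma_m\frac{(2m)!}{(4m)!}.
\]

Put $\cQ=\frac12\,\cE\cdot P_{2m}^{-1}\cE$. Since $\cE$ has weight at most $m$
and $P_{2m}$ has weight zero, the Jacobi operator of $\cQ$ differs from
\[
P\,P_{2m}^{-1}P=P_{2m}\partial^{4m}+2P_{2m-1}\partial^{4m-1}+\cdots
\]
by an operator of order at most $3m\le 4m-2$. So the Jacobi operator of
$\cR-\kappa\cQ$ has order at most $4m-2$ along every curve. The vanishing of
its coefficient of $\partial^{4m}$ means that
$\cR-\kappa\cQ=\beta\cdot x^{(2m)}+\beta_0$, with $\beta$ and $\beta_0$ of
order at most $2m-1$. The vanishing of the next coefficient means that
$\partial\beta/\partial x^{(2m-1)}$ is a symmetric matrix. Hence
$\beta=\partial b/\partial x^{(2m-1)}$ for some function $b$ of order at most
$2m-1$, and $G=\cR-\kappa\cQ-db/dt$ has order at most $M$.

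The scheme $L_h-h^{2m}G(\tau,w)$ has expansion
$\cL+\kappa h^{2m}\cQ+O(h^{2m+2})$. Since $\cQ$ is quadratic in $\cE$, its
Euler--Poisson expression vanishes on extremals. The accuracy is $2m+2$.
\end{proof}

\section{The Accuracy Barrier}

For $m\ge2$ consider the regular quadratic Lagrangians
\begin{align*}
\cL^{0}&=\tfrac12|x^{(m)}|^2+\tfrac{(-1)^m}{2}\,t\,|x|^2 &&(n\ge1),\\
\cL^{1}&=\cL^0+\tfrac12\bigl(x_2^{(m-2)}x_1^{(m-1)}-x_1^{(m-2)}x_2^{(m-1)}\bigr) &&(n\ge2),
\end{align*}
and the operators of Airy type
\[
B_\varepsilon=\partial^{2m}+\im\varepsilon\,\partial^{2m-3}+t .
\]
The Jacobi operator of $\cL^0$ acts as $(-1)^mB_0$ on each component. That of
$\cL^1$ acts as $(-1)^mB_1$ on $x_1+\im x_2$, and as $(-1)^mB_0$ on the other
components.

\begin{theorem}[Accuracy Barrier]
\label{th:barrier}
Suppose that $p=p(m,n,M)$ is finite. Let $\cL=\cL^0$ if $M\le 2m-2$, and
$\cL=\cL^1$ if $M=2m-1$. Let $L_h$ be any scheme of order $M$ consistent with
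$\cL$ on an interval $I$, and put $A_h=A_h[0]$. Then there is an extremal
$\xi$ for which no sequences $\xi_h$ satisfy
\begin{equation}
\label{eq:approx}
\xi_h(k)-\xi(t_k)=o(h^p)\quad\text{and}\quad (A_h\xi_h)(k)=o(h^p)
\end{equation}
uniformly on compact subintervals of $I$. This remains true if $h$ is
restricted to any sequence tending to zero.
\end{theorem}

\begin{remark}
The choice $\xi_h=\xi$ shows that the accuracy cannot exceed $p$. The case
$A_h\xi_h=0$ shows that the solutions of the linearized scheme cannot
approximate every extremal with error $o(h^p)$, whatever boundary conditions
are used.
\end{remark}

The proof has three parts. We show that $B_0$ and $B_1$ are rigid in a
suitable sense. We deduce that few self-adjoint operators annihilate their
solutions. We then compare this with \eqref{eq:band}.

\subsection{Rigid Operators}

Let $P$ be a scalar, formally self-adjoint operator of order $2m\ge4$ on an
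open interval $J$. Its coefficients are smooth and may be complex, and
$P_{2m}$ does not vanish. Let $V$ be its space of solutions. For
$0\le a\le 2m-1$, let $e_a(t)\in V$ be the solution whose $b$-th derivative at
$t$ is $\delta_{ab}$, for $0\le b\le 2m-1$. For an operator
$D=\sum\alpha_j\partial^j$, Lagrange's identity reads
\begin{equation}
\label{eq:Lagrange}
\bar y\,Dz-\overline{D^*y}\,z=\frac{d}{dt}[y,z]_D,\qquad
[y,z]_D=\sum_j\sum_{a+b=j-1}(-1)^a(\alpha_j\bar y)^{(a)}z^{(b)} .
\end{equation}
Thus $\omega(y,z)=[y,z]_P$ is constant for $y,z\in V$. This form is
nondegenerate, because
\begin{equation}
\label{eq:eval}
\omega(y,e_{2m-1}(t))=P_{2m}(t)\,\overline{y(t)} .
\end{equation}
It satisfies $\omega(e_a(t),e_b(t))=0$ for $a+b\ge 2m$.

\begin{definition}
$P$ has property $(R_0)$ if it is real and the following holds: a real
alternating form $\Omega$ on its real solutions, for which
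$\Omega(e_{2m-2}(t),e_{2m-1}(t))$ is a constant multiple of $P_{2m}(t)$ on
$J$, is a multiple of $\omega$.

$P$ has property $(R_1)$ if every sesquilinear form $\Omega$ on $V$, for which
$\Omega(e_{2m-1}(t),e_{2m-1}(t))$ is constant on $J$, is a multiple of
$\omega$.
\end{definition}

\begin{lemma}
\label{lem:Airy}
On every interval, $B_0$ has property $(R_0)$ and $B_1$ has property $(R_1)$.
\end{lemma}

\begin{remark}
The lemma reflects the fact that Airy operators have large differential Galois
groups \cite{Katz}. We give a direct proof. It uses the following classical
theorem \cite[Theorem 12.3]{Wasow}. If $C(s)$ is holomorphic at infinity and
$C(\infty)$ has distinct eigenvalues, then in each sufficiently narrow sector
the system $dZ/ds=s^NC(s)Z$ has a fundamental matrix $\hat Z(s)s^{G}e^{Q(s)}$.
Here $\hat Z$ has an asymptotic power series with invertible leading term, $G$
is a constant diagonal matrix, and $Q$ is a diagonal polynomial.
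\end{remark}

\begin{proof}
Put $N=2m$ and $e=e_{N-1}$. Given $\Omega$, let $K(u,v)=\Omega(e(u),e(v))$. By
\eqref{eq:eval}, the coordinates of $e(t)$ form a basis of the solutions of
$B_{-\varepsilon}$. Hence $K$ determines $\Omega$, and
\[
K(u,v)=\sum_{j,k}c_{jk}\,\xi_j(u)\eta_k(v),
\]
where $(\xi_j)$ and $(\eta_k)$ are any bases of the entire solutions of
$B_\varepsilon$ and $B_{-\varepsilon}$. Differentiating the definition of
$e(t)$ gives $e'(t)=-e_{N-2}(t)$. Our hypotheses thus say that $K(t,t)$ is
constant if $\varepsilon=1$, and that $K$ is antisymmetric with
$\partial_vK(t,t)$ constant if $\varepsilon=0$. By analyticity this holds for
all complex $t$. It suffices to show that such kernels $K$ span a space of
dimension at most one.

\emph{Asymptotics.} Put $\varpi(\lambda)=\lambda^N+\im\varepsilon\lambda^{N-3}$
and $t=-s^N$, and let $\zeta_1,\ldots,\zeta_N$ be the $N$-th roots of unity.
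The companion matrix of $B_\varepsilon$ has the eigenvalues
$\lambda(\zeta_js)$, where
\[
\lambda(s)=s-\frac{\im\varepsilon}{N}s^{-2}+O(s^{-5})
\]
solves $\varpi(\lambda)=s^N$. Diagonalize it by the Vandermonde matrix $W$ of
these eigenvalues. Since $W^{-1}dW/ds=O(1/s)$, the theorem just quoted gives,
in each narrow sector, a basis with
\[
\xi_j^{(a)}=(\zeta_js)^as^{d_j}e^{q_j(s)}(1+o(1)),\qquad 0\le a<N .
\]
Here $q_j$ is the polynomial part, without constant term, of
$\int\lambda(\zeta_js)\,dt$. For $B_{-\varepsilon}$ the function $\lambda(s)$
is replaced by $-\lambda(-s)$, and we obtain a basis $\eta_k$ with exponents
$\tilde q_k$. We take $\eta_k=\xi_k$ if $\varepsilon=0$. Then
$q_j+\tilde q_k=0$ if $\zeta_k=-\zeta_j$, and in general
\[
q_j+\tilde q_k=-\frac{N}{N+1}(\zeta_j+\zeta_k)s^{N+1}
+\frac{\im\varepsilon}{N-2}(\zeta_j^{-2}-\zeta_k^{-2})s^{N-2}+\cdots .
\]

A nonzero sum $\zeta_j+\zeta_k$ determines the unordered pair $\{j,k\}$. If
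$\varepsilon=1$, the second term then determines the ordered pair. So the
nonzero exponents of the terms of $K(t,t)$ are pairwise distinct. If
$\varepsilon=0$, the same is true of the terms of
\[
\partial_vK(t,t)=\sum_{j<k}c_{jk}(\xi_j\xi_k'-\xi_k\xi_j'),
\]
and the Wronskian shown is asymptotic to
$(\zeta_k-\zeta_j)s^{1+d_j+d_k}e^{q_j+q_k}$.

\emph{Polynomial growth.} On all but finitely many rays in the $s$-plane, the
real part of each nonzero difference of two exponents tends to $\pm\infty$ at
least linearly. On such a ray, $c_{jk}=0$ whenever
$\operatorname{Re}(q_j+\tilde q_k)\to+\infty$. Otherwise a single fastest
growing term would make our constant function unbounded. Therefore the
functions $K_b(t)=\partial_v^bK(t,t)$, $b<N$, grow at most polynomially on
these rays. They are entire, and of order at most two by Gronwall's
inequality. By the Phragm\'en--Lindel\"of theorem they are polynomials.

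\emph{Conclusion.} The operator $B_{-\varepsilon}$ is the transpose of
$B_\varepsilon$. Lagrange's identity gives a nondegenerate bilinear pairing
$\langle\eta,z\rangle$ of their solutions, which is a constant-coefficient
expression in the $(N-1)$-jets of $\eta$ and $z$ at any point. The
endomorphism $Tz=\sum c_{jk}\langle\eta_k,z\rangle\xi_j$ of $V$ determines
$K$. Computing the pairing at $t$ shows that $(Tz)(t)$ is a constant
combination of the products $K_b(t)z^{(a)}(t)$. So $T$ is given by a
differential operator with polynomial coefficients.

For a polynomial $g$ and $z\in V$ we have
$t\,g(\partial)z=-(g\varpi+g')(\partial)z$. By induction on the degree in $t$,
it follows that $T=g(\partial)$ on $V$ for some polynomial $g$. Then
$0=B_\varepsilon Tz=-g'(\partial)z$ for all $z\in V$. If $g'\neq0$, the
elements of $V$ are exponential polynomials. But no nonzero exponential
polynomial solves $\varpi(\partial)z+tz=0$, since multiplication by $t$ raises
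its degree. Hence $g$ is constant and $T$ is a scalar.
\end{proof}

\subsection{Operators That Almost Annihilate the Extremals}

We have assumed no expansion of $A_h$ in powers of $h$, so we work with weak
estimates. For families of distributions on $J$ indexed by $h$, write
$u\equiv_r v$ if $\langle u-v,\chi\rangle=o(h^r)$ for every
$\chi\in C_c^\infty(J)$. This relation is preserved by differentiation and by
multiplication by smooth functions. We also use three elementary facts.
\begin{itemize}
\item If $u\equiv_r0$, then $h^2u\equiv_{r+2}0$.
\item If $u'\equiv_r0$, then $u\equiv_r c(h)$ for some numbers $c(h)$. One can
take $c(h)=\langle u,\chi_0\rangle$, where $\chi_0$ is real with
$\int\chi_0=1$.
\item If $\sum c_i(h)f_i\equiv_r0$ for finitely many linearly independent
smooth functions $f_i$, then each $c_i(h)$ is $o(h^r)$.
\end{itemize}
For operators whose coefficients are such families, $\equiv_r$ is understood
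coefficientwise.

\begin{lemma}
\label{lem:weak}
Let $D=\sum_{j\le d}\alpha_j\partial^j$ satisfy $D\equiv_rD^*$, and
$D\xi\equiv_r0$ for all $\xi\in V$. Assume one of the following, for some
numbers $c(h)$:
\begin{description}
\item[(a)] $P$ has property $(R_0)$, $D$ is real, $d=4m-2$, and
$\alpha_d\equiv_r c(h)P_{2m}$;
\item[(b)] $P$ has property $(R_1)$, $d=4m-1$, and $\alpha_d\equiv_r c(h)$.
\end{description}
Then $D\equiv_r c_1(h)P$ for some real numbers $c_1(h)$.
\end{lemma}

\begin{proof}
We omit the index $r$. By \eqref{eq:Lagrange} there are sesquilinear forms
$\Omega_h$ on $V$ with $[\xi,\eta]_D\equiv\Omega_h(\xi,\eta)$. In case (a) we
may take them real and alternating on real solutions. Indeed, for real
$y\in C_c^\infty(J)$, the family $[y,y]_D$ has derivative $\equiv0$ and
vanishes outside the support of $y$. So $[y,y]_D\equiv0$, and by locality this
holds for all smooth real $y$.

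The expression $[y,z]_D$ is a combination of the products
$\bar y^{(a)}z^{(b)}$ with $a+b\le d-1$. For $a+b=d-1$ the coefficient is
$(-1)^a\alpha_d$. Expand $e_a(t)$ and $e_b(t)$ in a fixed basis of $V$, with
smooth coefficients. Since they vanish at $t$ to orders $a$ and $b$, we obtain
\begin{equation}
\label{eq:top}
\Omega_h(e_a(t),e_b(t))\equiv(-1)^a\alpha_d
\qquad (a+b=d-1,\ \ 0\le a,b\le 2m-1).
\end{equation}
Apply this with $(a,b)=(2m-2,2m-1)$ in case (a), and with $a=b=2m-1$ in case
(b). Rigidity and the third fact above give
$\Omega_h=c_1(h)\omega+o(h^r)$.

Now $[\xi,\eta]_{D-c_1P}\equiv0$ on $V$. Formula \eqref{eq:top}, applied to
$D-c_1P$, shows that its top coefficient is $\equiv0$. Discard that
coefficient and repeat, down to order one. The coefficient of order zero is
then $\equiv0$ as well, because $D-c_1P$ annihilates $V$ modulo $\equiv$ and
the elements of $V$ have no common zero. Finally, $D\equiv D^*$ allows us to
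replace $c_1$ by its real part.
\end{proof}

\subsection{Proof of the Barrier}

\begin{proposition}
\label{prop:linear}
Let $A_h$ be Hermitian matrices with scalar entries and half-bandwidth $M$.
Suppose that $(A_hz)(k)=(Pz)(t_k)+o(1)$ uniformly on compact subsets of $J$,
for every smooth $z$. Assume one of the following:
\begin{description}
\item[(a)] $P$ has property $(R_0)$, $A_h$ is real, $m\le M\le 2m-2$, and
$p=2(M-m+1)$;
\item[(b)] $P=B_1$, $M=2m-1$, and $p=2m+2$.
\end{description}
Then, along any sequence $h\to0$, it is impossible that
\begin{equation}
\label{eq:weak}
h\sum_k\overline{\chi(t_k)}\,(A_h\xi)(k)=o(h^p)
\quad\text{for all }\chi\in C_c^\infty(J),\ \xi\in V .
\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{eq:weak}. As in Remark~\ref{rem:moments},
$\mu_j(k)=j!\,P_j(t_k)+o(1)$. Inverting a Vandermonde system gives
$A_h(k,k+l)=O(h^{-2M})$. Define
\[
\alpha_j=\frac{h}{j!}\sum_k\mu_j(k)\,\delta_{t_k},\qquad
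D=\sum_{j=0}^{6m}\alpha_j\partial^j .
\]
By Taylor's formula,
\[
\langle Dz,\bar\chi\rangle=h\sum_k\overline{\chi(t_k)}(A_hz)(k)+O(h^{6m+1-2M}),
\]
and $6m+1-2M>p$. Hence $D\xi\equiv_p0$ for $\xi\in V$. Since $A_h$ is
Hermitian, $(D-D^*)z\equiv_p0$ for compactly supported $z$, and by locality
for all smooth $z$. Taking polynomials $z$ gives $D\equiv_pD^*$. Also
$D\equiv_0P$, and \eqref{eq:band} becomes
\begin{equation}
\label{eq:band2}
j!\,\alpha_j=\sum_{i=1}^M(-1)^{i-1}\sigma_ih^{2i}(j-2i)!\,\alpha_{j-2i},\qquad j>2M .
\end{equation}

Put $q=2(M-m+1)$. Suppose that $D\equiv_rc(h)P$ for an even $r\le q-2$.
Necessarily $c(h)\to1$. Modulo $\equiv_{r+2}$, we may replace $\alpha_{j-2i}$
by $cP_{j-2i}$ in \eqref{eq:band2}. For $j>2M$, this coefficient vanishes
unless $2i\ge q$. If $r+2<q$, it follows that $\alpha_j\equiv_{r+2}0$ for all
$j>2M$. Lemma~\ref{lem:weak} then applies with $\alpha_d\equiv_{r+2}0$, and
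gives $D\equiv_{r+2}c(h)P$ with a new $c(h)$.

By induction we reach $r=q-2$. There the same substitution gives
$\alpha_j\equiv_q0$ for $j>2M+2$, and
\begin{equation}
\label{eq:lead}
\alpha_{2M+2}\equiv_q\kappa h^qP_{2m},\qquad
\alpha_{2M+1}\equiv_q\frac{M+1}{m}\,\kappa h^qP_{2m-1},
\end{equation}
where $\kappa=(-1)^{M-m}\sigma_{M-m+1}(2m)!/(2M+2)!\neq0$.

In case (a) we have $q=p$ and $2M+2\le 4m-2$. Lemma~\ref{lem:weak} applies
once more and gives $D\equiv_qc(h)P$. Since $2M+2>2m$, this contradicts
\eqref{eq:lead}.

In case (b) we have $q=2m$, $2M+2=4m$ and $P_{2m-1}=0$. The operators
\[
P^2=\partial^{4m}+2\im\,\partial^{4m-3}+\cdots,\qquad
P\partial^2P=\partial^{4m+2}+2\im\,\partial^{4m-1}+\cdots
\]
are self-adjoint and annihilate $V$. The dots denote terms of lower order than
those shown. By \eqref{eq:lead}, Lemma~\ref{lem:weak} applies to
$D-\kappa h^{2m}P^2$. Hence
\[
D\equiv_{2m}cP+\kappa h^{2m}P^2
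\]
with real $c=c(h)\to1$. Substitute this in \eqref{eq:band2} and work modulo
$\equiv_{2m+2}$. The operator $P^2$ contributes only through $i=1$. We find
that $\alpha_j\equiv0$ for $j=4m+1$ and for $j>4m+2$, and that
\[
\alpha_{4m+2}\equiv a\,h^{2m+2},\qquad
\alpha_{4m}\equiv c\kappa h^{2m},\qquad
\alpha_{4m-1}\equiv\im\,b\,h^{2m+2},
\]
where
\begin{align*}
(4m+2)!\,a&=\sigma_1\kappa\,(4m)!+(-1)^m\sigma_{m+1}(2m)!\,,\\
(4m-1)!\,b&=2\sigma_1\kappa\,(4m-3)!+(-1)^m\sigma_{m+1}(2m-3)!\,.
\end{align*}
Modulo $\equiv_{2m+2}$, the operator
$D-ah^{2m+2}P\partial^2P-c\kappa h^{2m}P^2$ thus has order at most $4m-1$,
with top coefficient $\im(b-2a)h^{2m+2}$. By Lemma~\ref{lem:weak} it is a
multiple of $P$, and so $b=2a$.

It remains to show that $b\neq2a$. Using $\sigma_1=m(2m-1)(4m-1)/3$, we
compute
\begin{equation}
\label{eq:obstruction}
(-1)^{m-1}\frac{(4m-1)!}{(2m)!}(b-2a)
=\frac{4m(m-1)(2m-1)\sigma_m-3(2m+3)\sigma_{m+1}}{4(m-1)(2m-1)(2m+1)(4m+1)} .
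\end{equation}
Put $\bar\sigma_i=\sigma_i/\binom Mi$. The numerator is positive if and only
if
\[
\frac{\bar\sigma_{m+1}}{\bar\sigma_m}<\frac{M(M+1)(M+3)}{3(M+4)} .
\]
By Newton's inequalities $\bar\sigma_{i-1}\bar\sigma_{i+1}\le\bar\sigma_i^2$,
the left side is at most $\bar\sigma_3/\bar\sigma_2$. Induction on $M$ gives
\begin{align*}
360\,\sigma_2&=M(M^2-1)(4M^2-1)(5M+6),\\
45360\,\sigma_3&=M(M^2-1)(4M^2-1)(M-2)(2M-3)(35M^2+91M+60).
\end{align*}
Consequently
\[
\frac{M(M+1)(M+3)}{3(M+4)}-\frac{\bar\sigma_3}{\bar\sigma_2}
=\frac{7M^3+391M^2+1044M+720}{42(M+4)(5M+6)}>0 .
\]
Hence $b\neq2a$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
Suppose that every extremal $\xi$ admits sequences $\xi_h$ with
\eqref{eq:approx}. Let $J$ be an open interval with compact closure in $I$,
and let $\chi\in C_c^\infty(J;\R^n)$. By the symmetry of $A_h$,
\[
h\sum_k\chi\cdot A_h\xi=h\sum_k\chi\cdot A_h\xi_h+h\sum_k(A_h\chi)\cdot(\xi-\xi_h)=o(h^p),
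\]
because $A_h\chi$ is bounded by consistency.

If $M\le 2m-2$, take $\chi$ and $\xi$ in the first component. The
corresponding diagonal block of $(-1)^mA_h$ then contradicts
Proposition~\ref{prop:linear}(a), with $P=B_0$.

If $M=2m-1$, take the diagonal block of $(-1)^mA_h$ that belongs to the first
two components. Average it with its conjugate by the rotation through $\pi/2$.
This preserves symmetry and bandwidth. It also preserves consistency and the
last estimate, because $B_1$ commutes with the rotation. The average is a
Hermitian scalar matrix acting on $x_1+\im x_2$, and it contradicts
Proposition~\ref{prop:linear}(b).
\end{proof}

\section{An Example}

Take $m=2$. For $M=2,3,4$ the values of $p$ are $2,\infty,\infty$ when $n=1$,
and $2,6,\infty$ when $n\ge2$. The scalar problem
\[
\int\tfrac12\bigl(\ddot x^2+t\,x^2\bigr)\,dt\longrightarrow\mathrm{extr}
\]
has the operator $P=\partial^4+t$. Each of its solutions $\xi$ gives a point
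symmetry $X=\xi(t)$, so there are four independent Noether integrals. The
elementary scheme
\[
L_h(k)=\frac{(\Delta^2x(k))^2}{2h^4}+\frac12\,t_{k+1}\,x(k+1)^2
\]
has accuracy two. By Theorem~\ref{th:barrier}, no function of three
consecutive values does better.

For a smooth scheme with $A_h=P+h^2B+\cdots$, the obstruction can be seen by
hand. By \eqref{eq:band}, $B$ has order six and leading coefficient $1/6$.
Accuracy above two would force $B$ to annihilate the solutions of $P$. Thus
\[
6B=(\partial^2+u\partial+v)P
=\partial^6+u\partial^5+v\partial^4+t\partial^2+(2+ut)\partial+u+vt
\]
for some functions $u$ and $v$. Self-adjointness requires $u=0$ and $v'=0$. It
then requires the coefficient of $\partial$ to be the derivative of the
coefficient of $\partial^2$, that is, $2=1$.

With four points, formula \eqref{eq:exact1} is exact and keeps all four
integrals. For the free Lagrangian $\frac12\ddot x^2$ it can be evaluated in
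closed form. One finds $f_k=h^2z_2z_3/3-h^3z_3^2/6$, and
$L_h=\frac12z_2^2+\frac1{12}h^2z_3^2$ up to a total difference. In the plane
four points no longer suffice. For $\cL^1$ we have
$(\sigma_1,\sigma_2,\sigma_3)=(14,49,36)$, and \eqref{eq:obstruction} gives
$b-2a=-1/270$.

\section{Consequences for Integrals of Motion}

\subsection{The Least Order}

\begin{corollary}
\label{cor:order}
Fix $m$ and $n$. Every regular Lagrangian of order $m$ in $\R^n$ has a
consistent scheme of order $M$ that inherits all its point symmetries if and
only if
\[
M\ge 2m-1\ \text{ when } m=1 \text{ or } n=1,\qquad M\ge 2m\ \text{ otherwise.}
\]
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:exact}, and $M<m$ is excluded by
Remark~\ref{rem:moments}. In the remaining cases $p$ is finite. Take $\cL$ as
in Theorem~\ref{th:barrier}. Since $\cL$ is quadratic, each extremal $\xi$
gives a point symmetry $X=\xi(t)$. Sum \eqref{eq:QI} over a range of $k$ so
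large that the two remaining gauge terms do not involve $x(i)$.
Differentiating with respect to $x(i)$ at the zero sequence gives
$(A_h\xi)(i)=0$. This contradicts Theorem~\ref{th:barrier}.
\end{proof}

The generators of \cite{Torres} may depend on several values of the state, and
one might hope to save the symmetries by deforming them. The deformation
cannot be $o(h^p)$.

\begin{corollary}
In the setting of Theorem~\ref{th:barrier}, suppose that $E_h[0]=0$. Then
there is an extremal $\xi$ such that $L_h$ is not quasi-invariant with respect
to any family of $C^1$ generators with
$X_h(k,0,\ldots,0)=\xi(t_k)+o(h^p)$ uniformly on compact intervals.
\end{corollary}

\begin{proof}
Sum and differentiate \eqref{eq:QI} as before. The terms that contain
derivatives of $X_h$ are multiplied by $E_h[0]=0$. Hence
$\xi_h(k)=X_h(k,0,\ldots,0)$ satisfies $A_h\xi_h=0$, and
Theorem~\ref{th:barrier} applies.
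\end{proof}

\subsection{Generic and Autonomous Problems}

The barrier does not depend on the special form of $\cL^0$.

\begin{corollary}
Let $n=1$, $m\le M\le 2m-2$ and $t_*\in I$. Consider the regular Lagrangians
$\frac12\sum_{j=0}^ma_j(t)(x^{(j)})^2$. There is a nonzero polynomial in
finitely many derivatives of $a_0,\ldots,a_m$ at $t_*$ such that the
conclusion of Theorem~\ref{th:barrier} holds whenever this polynomial does not
vanish.
\end{corollary}

\begin{proof}
Identify the solutions with their $(2m-1)$-jets at $t_*$. Consider the linear
map that sends an alternating form $\Omega$ and a number $c$ to the $\nu$-jet
at $t_*$ of $\Omega(e_{2m-2},e_{2m-1})-cP_{2m}$. Its entries are polynomials
in $1/a_m(t_*)$ and in derivatives of the $a_j$ at $t_*$. Its kernel contains
$(\omega,0)$. If the kernel is one-dimensional, then $(R_0)$ holds on every
open interval containing $t_*$. By Lemma~\ref{lem:Airy} and analyticity, this
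is the case for $\cL^0$ when $\nu$ is large. A minor of the corresponding size
is therefore nonzero at $\cL^0$, and its numerator is the required polynomial.
The proof of Theorem~\ref{th:barrier} now applies, with
Proposition~\ref{prop:linear}(a).
\end{proof}

At the cost of one more component, the explicit dependence on time can be
removed from the bound on accuracy.

\begin{corollary}
Let $m\ge2$. Suppose that $m\le M\le 2m-2$ and $n\ge2$, or that $M=2m-1$ and
$n\ge3$. Then there is an autonomous regular polynomial Lagrangian of order
$m$ in $\R^n$ for which no scheme of order $M$ has accuracy greater than
$p(m,n,M)$.
\end{corollary}

\begin{proof}
Take $\cL^0$ or $\cL^1$ in $\R^{n-1}$, replace $t$ by a new component $x_0$,
and add $\frac12(x_0^{(m)})^2$. The curve $x_0=t$, $x=0$ is an extremal. Along
it the Jacobi operator is block diagonal, and its $x$-block is the Jacobi
operator of the original problem. The $x$-block of $A_h$ along this extremal
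is symmetric, has half-bandwidth $M$, and is consistent with that operator.
The proof of Theorem~\ref{th:barrier} uses only these properties.
\end{proof}

\end{document}
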